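# Discrete Choice with Realized Social Interactions: Identifying Multipliers in Large Networks with Unobserved Network Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents respond to expected average choices, unobserved network effects conceal the level of social interactions, and with it the social multiplier. I show that this conclusion can be reversed in large networks when agents respond to realized choices. Private costs are independent, with distributions that depend on type and an observed trait but not on the network. Play is near a regular large-network equilibrium and is selected by an unknown anonymous rule. Interactions can have any signs, and bounded network effects can depend arbitrarily on size and composition. Contrasts between traits then yield internal instruments that mimic a randomized subsidy. Under rank conditions, met by probit models with three traits and moderate interactions, they identify the entire interaction matrix, even if each type has its own network effect. This fails for logit models, where I prove identification under rank conditions when the network effect is common to all types. Under rank and support conditions, average multipliers are identified without functional forms for payoffs or costs. With known cost distributions, rank conditions, and $N$ networks of size $I\to\infty$, a linear IV estimator is consistent if $N/I\to\infty$. No estimator is uniformly consistent if $N/I$ stays bounded.

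**Keywords:** social multiplier, discrete choice, contextual effects, equilibrium selection, internal instruments.

## 1. Introduction

A central reason to measure social interactions is that they amplify policy. A subsidy changes the choices of its recipients, which change the choices of everyone else. The size of this multiplier is hard to learn from observational data, because members of a network also share an unobserved environment (Manski, 1993). In the binary choice model of Brock and Durlauf (2001), an unrestricted network effect prevents point identification (Brock and Durlauf, 2007).

Volpe (2026) makes progress by giving agents types, with a matrix $\mathbf J$ whose entry $J_{k\ell}$ is the response of type $k$ to type $\ell$. Comparing types within a network removes a common network effect and identifies the differences $J_{k\ell}-J_{k'\ell}$. But a constant can still be added to any column of $\mathbf J$ without changing the data. Those constants govern how influential each type is, so they matter both for the size of a policy's effect and for whom to target.

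In this paper, I identify the missing levels. My main departure is to let agents respond to the realized choices of their peers, as in Krauth (2006) and Soetevent and Kooreman (2007). I use no external instrument, no random assignment to networks, and no variation in peer groups within a network.

In Section 2, I set out the model. Agents of each type carry a discrete observed trait that affects their private costs. The finite game can have many equilibria, and the rule that selects among them is unknown. I require that it treat agents of the same type anonymously and stay near a regular equilibrium of the large-network limit.

In Section 3, I treat sampling noise in private costs as an experiment. By chance, some networks have unusually many low-cost agents, and equilibrium amplifies this accident by the social multiplier. Two obstacles stand in the way of using it.

First, the accident is not observed. I recover part of it by comparing agents who have the same type but different traits. The idea of isolating idiosyncratic shocks by a contrast is that of the granular instruments of Gabaix and Koijen (2024), developed for linear models. With binary choices, an arbitrary contrast is not a valid instrument. Its mean is contaminated by feedback at order $1/I$, where $I$ is network size, and this is also the order of its first stage. Theorem 1 computes the contamination and gives weights that remove it.

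Second, equilibrium selection also moves average choices at order $1/I$. I show by an exchange argument that, at this order, an anonymous rule moves all traits as a common shift in payoffs would. The contrast that removes the network effect therefore removes the selection rule too.

These steps give three results, each under rank conditions stated below.

- With a known error distribution, all of $\mathbf J$ is identified even when every type has its own network effect (Theorem 2). Logistic errors are an exception (Property 3). For them, Theorem 2 identifies $\mathbf J$ when the network effect is common to all types.
- With unknown cost distributions and unknown nonlinear payoffs that vary across networks, average multipliers are identified under a support condition (Theorem 3).
- With known cost distributions and $N$ networks of growing size $I$, uniformly consistent estimation of $\mathbf J$ is possible exactly when $N/I\to\infty$ (Theorem 4).

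Point identification uses networks of unbounded size, as does the exact version of Volpe's measurement error correction.

Several literatures draw on finite-group variation. Glaeser, Sacerdote, and Scheinkman (1996) and Graham (2008) use excess variance between groups, which requires restrictions on group effects. Lee (2007) and Davezies, D'Haultfœuille, and Fougère (2009) allow fixed effects and use variation in group size, with interactions that are linear in an observed or latent continuous outcome. Lin, Shi, and Zheng (2026) allow group fixed effects in a binary game of incomplete information, where friendship links make peer averages vary within groups. The closest asymptotic framework is that of Menzel (2016), who expands large discrete games around a limit in which choices are conditionally independent. My linearization is of the same kind. In that limit a network effect absorbs the interaction term, and my identification comes from the order-$1/I$ moments. To my knowledge, the selection-free moment formula and the identification results that follow from it are new.

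## 2. Model with Realized Interaction Effects

### 2.1. Agent Preferences

Consider one network with $I$ agents. Each has an observed type $k\in\{1,\dots,K\}$ and an observed trait $x\in\{1,\dots,L\}$, with $L\ge2$. Types determine social influence, while traits affect only private costs. In a school, the type could be gender and the trait could be prior attendance. Let $I_k$ and $I_{kx}$ be the numbers of agents in type $k$ and in cell $(k,x)$, and let $\pi_{kx}=I_{kx}/I_k$.

Agent $i$ chooses $\omega_i\in\{0,1\}$. Write $\bar\omega_{kx}$ for the average choice in a cell and $\bar\omega=(\bar\omega_1,\dots,\bar\omega_K)'$ for the averages by type. Let $\bar\omega_{-i}$ be the latter vector computed without $i$. For an agent of type $k$,

$$U_i(1)-U_i(0)=g_k(\bar\omega_{-i})-V_i, \tag{1}$$

where $V_i$ is a private cost with distribution $F_{kx}$ and density $f_{kx}$. The function $g=(g_1,\dots,g_K)'$ is unobserved and can differ across networks. It contains both the interactions and the network effects. The leading case is the *linear specification*

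$$g_k(z)=\alpha_k+\sum_{\ell=1}^K J_{k\ell}z_\ell,\qquad F_{kx}(v)=F_k(v+c_{kx}),\quad c_{k1}=0. \tag{2}$$

Here $\mathbf J$ is common to all networks and $(\alpha_1,\dots,\alpha_K)$ is network-specific. The network effect is *common* if $\alpha_k=h_k+\alpha$ for constants $h_k$, as in Volpe (2026).

### 2.2. Equilibrium and Social Multipliers

Let $\bar F_k=\sum_x\pi_{kx}F_{kx}$ and $\beta_k=\bar F_k'$. A *large-network equilibrium* is a solution $m$ of

$$m=Q(m),\qquad Q_k(z)=\bar F_k(g_k(z)). \tag{3}$$

Its cutoffs are $t=g(m)$. Let $\mathbf G$ be the Jacobian of $g$ at $m$, which equals $\mathbf J$ under (2), and let $\boldsymbol\beta=\operatorname{diag}(\beta_k(t_k))$. Define

$$\mathbf M=(\mathrm{Id}-\boldsymbol\beta\mathbf G)^{-1},\qquad \boldsymbol\Gamma=\mathbf M\boldsymbol\beta=(\boldsymbol\beta^{-1}-\mathbf G)^{-1},\qquad \boldsymbol\Lambda=\mathbf G\mathbf M. \tag{4}$$

The entry $\Gamma_{\ell k}$ is the marginal effect on $m_\ell$ of a subsidy to type $k$. The *social multiplier* $M_{\ell k}$ is this effect divided by the subsidy's direct effect on type $k$. Note that $\mathbf M=\mathrm{Id}+\boldsymbol\beta\boldsymbol\Lambda$.

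The *state* $S$ of a network consists of its agents' types and traits, the function $g$, one solution $m$ of (3), and a rule that maps costs to possibly random choices. Subject to the two assumptions below, these components can have any joint distribution.

**Assumption A.** There are a constant $C_0$ and a nondegenerate compact interval $\mathcal T$ such that:

(i) Given $S$, costs are independent with distributions $F_{kx}$ that do not depend on $S$. Each $F_{kx}$ is infinitely differentiable with positive density on $\mathbb R$, and $\int f_{kx}^2/f_{k1}<\infty$.

(ii) In every state, $I_{kx}\ge I/C_0$, $t_k\in\mathcal T$, and $\|\mathbf M\|\le C_0$. The function $g$ is twice continuously differentiable on $[0,1]^K$, with $C^2$ norm at most $C_0$.

Gaussian and logistic errors satisfy the smoothness and integrability conditions. The bound on $\mathbf M$ keeps networks away from tipping points. It does not require uniqueness, stability, or any sign pattern. By Taylor's theorem, there is an $r>0$ such that, in every state,

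$$|z-Q(z)|\ge |z-m|/(2C_0)\quad\text{whenever } |z-m|\le r. \tag{5}$$

Fix any such $r$.

### 2.3. Behavior in a Finite Network

**Assumption B.** For some constant $C_1$ and every state, (i) and (ii) hold with probability at least $1-C_1I^{-3}$, and (iii) holds.

(i) *Approximate best response.* Every type-$k$ agent with $|V_i-g_k(\bar\omega)|>C_1I^{-3/4}$ chooses $\omega_i=\mathbb 1\{V_i\le g_k(\bar\omega)\}$.

(ii) *Locality.* $|\bar\omega-m|\le r$.

(iii) *Anonymity.* If $i$ and $j$ have the same type, then $\mathrm P(\omega_i=1\mid V=v,S)=\mathrm P(\omega_j=1\mid V=v^{ij},S)$, where $v^{ij}$ exchanges the costs of $i$ and $j$.

If (3) has several solutions, locality says that the one around which a network coordinates is fixed by its state and not by its cost draws. The choice among nearby outcomes can depend on all costs. Anonymity says that this choice responds to payoffs and not to traits as such. It is satisfied by uniform selection among pure equilibria, by selection of an extremal equilibrium, and by best-response dynamics from a common initial action in uniformly random order, whenever these are well defined.

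Assumption B is consistent with exact equilibrium under complete information.

**Property 1.** *Suppose Assumption A holds and $C_1$ is sufficiently large.*

*(i) Every rule that selects a Nash equilibrium of (1), pure or mixed, satisfies B(i).*

*(ii) If $|z-Q(z)|$ is uniformly bounded away from zero for $|z-m|>r$, every such rule satisfies B(ii).*

*(iii) Whether or not $m$ is unique, some rule that selects a Nash equilibrium satisfies all of Assumption B.*

## 3. Identification and Estimation of Multipliers and Interaction Effects

The researcher observes the type, trait, and choice of every agent in each sampled network. Throughout, $\epsilon_I=I^{-1/4}\log^3I$, and $O(\cdot)$ bounds are uniform over states.

### 3.1. Differencing Out Equilibrium Selection

Anonymity imposes an exact restriction at every network size. Its proof is short and is the key step, so I give it here.

**Lemma 1 (Exchange Identity).** *Suppose A(i) and B(iii) hold. Let $i$ be in cell $(k,x)$ with $x\ne1$, and let $j$ be in cell $(k,1)$. Put $\lambda=f_{kx}/f_{k1}$ and $s_i=\omega_i-\mathbb 1\{V_i\le t_k\}$. Then*

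$$\mathrm E[s_i\lambda(V_j)\mid S]=\mathrm E[s_j\lambda(V_j)\mid S].$$

*Proof.* Weighting by $\lambda(V_j)$ changes the distribution of $V_j$ to $F_{kx}$ and leaves the other costs and the rule unchanged. Under the new distribution, $V$ and $V^{ij}$ have the same law. By anonymity, $s_i$ and $s_j$ then have the same mean. ∎

Let $\hat F_{kx}$ be the empirical distribution of costs in a cell. Define the sampling shocks and their first-order effect on the cutoffs by

$$u_{kx}=\hat F_{kx}(t_k)-F_{kx}(t_k),\qquad \bar u_k=\sum_x\pi_{kx}u_{kx},\qquad \delta=\boldsymbol\Lambda\bar u.$$

**Lemma 2.** *Suppose Assumptions A and B hold, and evaluate $F_{kx}$, $f_{kx}$, and $f'_{kx}$ at $t_k$.*

*(i) With conditional probability $1-O(I^{-3})$, up to errors of order $I^{-3/4}\log^2I$,*

$$\bar\omega_{kx}-F_{kx}=u_{kx}+f_{kx}\delta_k,\qquad \bar\omega-m=\mathbf M\bar u .$$

*(ii) There is a number $\zeta_k$, depending on the state but not on $x$, such that*

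$$\mathrm E[\bar\omega_{kx}\mid S]-F_{kx}=f_{kx}\zeta_k+\tfrac12f'_{kx}\mathrm E[\delta_k^2\mid S]-\frac{\Lambda_{kk}f_{kx}F_{kx}}{I_k}+O(\epsilon_I/I). \tag{6}$$

Apart from the remainder, the selection rule enters (6) only through $\zeta_k$. It acts like a small addition to the network effect.

### 3.2. Constructing Internal Instruments

Each cell gives an estimate $Y_{kx}=F_{kx}^{-1}(\bar\omega_{kx})$ of its type's cutoff, and $\hat t_k=\bar F_k^{-1}(\bar\omega_k)$ is a pooled estimate. I truncate both at distance one from $\mathcal T$. Define

$$\eta_{kx}=F_{kx}(1-F_{kx})/f_{kx}.$$

The covariance between the noise $u_{kx}/f_{kx}$ in $Y_{kx}$ and the aggregate shock $\bar u_k$ is $\eta_{kx}/I_k$.

Fix a type $k$ and smooth weight functions $w_1,\dots,w_L$ with $\sum_xw_x\equiv0$. The statistic I use is

$$Z_k=I_k\sum_x w_x(\hat t_k)Y_{kx}-\Psi_k(\hat t_k),\qquad \Psi_k=\sum_x\left[\frac{w_x'\eta_{kx}}{\beta_k}-\frac{w_xf'_{kx}\eta_{kx}}{2\pi_{kx}f_{kx}^2}\right]. \tag{7}$$

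The term $\Psi_k$ removes the bias that would arise without interactions, in the manner of analytical corrections for panels (Hahn and Newey, 2004). It does not depend on $g$. Finally, define two functions of the cutoff:

$$A=\sum_xw_x\eta_{kx},\qquad B=\sum_xw_xF_{kx}.$$

**Theorem 1.** *Suppose Assumptions A and B hold. Let $\varphi$ be bounded on $[0,1]^K$, with two bounded derivatives on a ball of fixed radius around $m$. Then*

$$\mathrm E[\varphi(\bar\omega)Z_k\mid S]=A(t_k)\sum_\ell\partial_\ell\varphi(m)M_{\ell k}+\big[A'(t_k)+B(t_k)\big]\Lambda_{kk}\,\varphi(m)+O(\epsilon_I), \tag{8}$$

*and $\mathrm E[Z_k^2\mid S]=O(I)$. The functions $w$ and $\varphi$ can depend on the state, provided the bounds on them and on their first two derivatives are uniform.*

In (8), $A$ measures the relevance of the contrast and $A'+B$ measures its contamination by feedback. Suppose the weights satisfy

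$$\sum_xw_x=0,\qquad A=\chi\beta_k,\qquad B=-A' \tag{9}$$

for a chosen function $\chi$. The contamination then vanishes. Where $\chi=1$, the leading term of (8) is $\sum_\ell\partial_\ell\varphi\,\Gamma_{\ell k}$, the effect on the outcome $\varphi$ of subsidizing type $k$. Multiplying an outcome by $Z_k$ and averaging thus recovers the effect that a small randomized subsidy would reveal. Because (8) holds state by state, dependence between network effects and composition does no harm.

Let $\mathcal R_k$ be the open set of cutoffs at which the three vectors

$$(1)_{x\le L},\qquad (F_{kx})_{x\le L},\qquad (\eta_{kx})_{x\le L} \tag{10}$$

are linearly independent. For any smooth $\chi$ with compact support in $\mathcal R_k$, the minimum-norm solution of (9) gives smooth weights.

**Property 2.** *Under (2), if $F_k$ is Gaussian and the shifts $c_{kx}$ take at least three distinct values, then $\mathcal R_k=\mathbb R$. If $F_k$ is logistic, then $\mathcal R_k$ is empty.*

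In the logistic case the first term of (8) is always zero, but the second term is itself informative.

*Example (Logit with One Type).* Let $K=1$ and $L=2$, and suppose the second trait shifts payoffs by $c\ne0$. Let $p_1$ and $p_2$ be the two adoption probabilities as functions of the cutoff. With $w=(-1,1)/(p_2-p_1)$, we have $A=0$ and $B=1$. Hence

$$Z=I\,\frac{\operatorname{logit}\bar\omega_{12}-\operatorname{logit}\bar\omega_{11}-c}{p_2(\hat t)-p_1(\hat t)}-\Psi(\hat t)\quad\text{satisfies}\quad \mathrm E[Z\mid S]=\frac{J}{1-\beta J}+O(\epsilon_I),$$

with the truncation understood. Complementarity slightly widens the log odds ratio between traits within a network. A network effect cannot do so.

### 3.3. Identification

Suppose the distribution of network size has unbounded support. By compactness, there is a sequence of sizes $I\to\infty$ along which the law of $(t,\pi,\mathbf G)$ given $I$ converges. Fix one such sequence, and write $\mathrm P_\infty$, $\mathrm E_\infty$, and $\mathrm{Var}_\infty$ for the limit. A quantity is *identified* if it takes the same value in every population that satisfies the maintained model and generates the same distribution of data. The rank and support conditions below are imposed only on the true population.

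*Conditions for Semiparametric Identification*

**Theorem 2.** *Suppose Assumptions A and B and the linear specification (2) hold, the functions $F_k$ are known, and network size is unbounded. Then the shifts $c_{kx}$ are identified. The entire matrix $\mathbf J$ is identified in each of the following cases.*

*(i) Network effects can be type-specific, $\mathrm P_\infty(t_k\in\mathcal R_k)=1$ for every $k$, and $\mathrm E_\infty[\boldsymbol\Gamma]$ is nonsingular. If also $\mathcal T\subset\mathcal R_k$ for every $k$, and $Z=(Z_1,\dots,Z_K)'$ uses weights (9) with $\chi=1$ on $\mathcal T$, then*

$$\mathbf J=\lim_{I\to\infty}\big(\mathrm E[\hat tZ'\mid I]-\mathrm{Id}\big)\,\mathrm E[\bar\omega Z'\mid I]^{-1}. \tag{11}$$

*(ii) Errors are logistic, the network effect is common, and each type has some $c_{kx}\neq0$. If $K\ge2$, suppose also that $\mathrm{Var}_\infty(m)$ is nonsingular and that, with positive $\mathrm P_\infty$-probability, $\boldsymbol\Gamma\mathbf 1$ has no zero entry.*

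The matrix $\mathrm E_\infty[\boldsymbol\Gamma]$ is nonsingular whenever $\boldsymbol\beta^{-1}-(\mathbf J+\mathbf J')/2$ is positive definite $\mathrm P_\infty$-almost surely. Indeed, for $z\ne0$, we then have $z'\boldsymbol\Gamma z=(\boldsymbol\Gamma z)'(\boldsymbol\beta^{-1}-\mathbf J)(\boldsymbol\Gamma z)>0$. This covers moderate interactions of any signs, meaning $\|\boldsymbol\beta\|\|\mathbf J\|<1$ in spectral norm. It also covers symmetric interactions at equilibria where $\boldsymbol\beta\mathbf J$ has spectral radius below one. In these cases, Property 2 shows that a probit model with three distinct shifts per type needs no further rank condition.

In part (ii), the variance condition is the large-network version of Volpe's Assumption B.2. The other condition asks that, in some networks, every type respond to the network effect.

Part (ii) cannot be extended to type-specific effects.

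**Property 3.** *Let $K=2$, let errors be logistic, and let $J_{21}=j$ be the only nonzero entry of $\mathbf J$. For any cell sizes satisfying A(ii), there are distributions of $(\alpha_1,\alpha_2)$, one for each $j\in(-1,1)$, under which equilibrium choices have exactly the same distribution. They leave a fixed compact set with probability exponentially small in $I$, and they give a nonsingular $\mathrm{Var}_\infty(m)$.*

The exponentially rare states are not the source of this failure. Since $Z_k=O(I)$, such states would not affect the proof of Theorem 2. Logistic errors are the favorable case for removing fixed effects from binary panels (Chamberlain, 2010), but they are the unfavorable case here. Under them, every contrast between traits is uncorrelated with the aggregate shock to first order.

Theorem 2 also shows that responding only to expectations is a boundary case. Let the network effect be common, and let agents respond to $\rho\bar\omega+(1-\rho)m$ for an unknown $\rho\in[0,1]$. Volpe's model has $\rho=0$. The general case is (2) with matrix $\rho\mathbf J$ and type-specific effects, so under the conditions of part (i), $\rho\mathbf J$ is identified. Since $t=h+\alpha\mathbf 1+\mathbf Jm$, a nonsingular $\mathrm{Var}_\infty(m)$ identifies the differences between rows of $\mathbf J$. If two rows differ, then $\rho$ is identified, and so is $\mathbf J$ whenever $\rho>0$.

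*Conditions for Nonparametric Identification*

I now drop (2). The distributions $F_{kx}$ are unknown and need not be shifts of one another, and each network has its own nonlinear $g$. Utility then has no natural scale, but $\mathbf M$ does not depend on that scale. Let $\mathcal O_k$ be the interior of the $\mathrm P_\infty$-support of $t_k$.

**Theorem 3.** *Suppose Assumptions A and B hold and network size is unbounded. Fix a type $k$ with $\mathrm P_\infty(t_k\in\mathcal O_k)=1$.*

*(i) If $\mathrm P_\infty(t_k\in\mathcal R_k)=1$, then $\mathrm E_\infty[M_{\ell k}]$ is identified for every $\ell$.*

*(ii) If $\eta_{k1}=\eta_{k2}$ and $F_{k1}\ne F_{k2}$ throughout $\mathcal O_k$, as in a logit model, then $\mathrm E_\infty[M_{kk}]$ is identified.*

Here network effects help the researcher. As they move the cutoff across networks, they trace out the curve $(F_{k1},\dots,F_{kL})$, and this curve is all that is needed to build the instrument.

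### 3.4. Estimation

Given $N$ independent networks of size $I$, indexed by $n$, the sample analogue of (11) is

$$\hat{\mathbf J}=\Big(\frac1N\sum_n\hat t_nZ_n'-\mathrm{Id}\Big)\Big(\frac1N\sum_n\bar\omega_nZ_n'\Big)^{-1}.$$

Fix the distributions $F_{kx}$ and an interval $\mathcal T$ contained in every $\mathcal R_k$. Let $\mathcal P_I$ be the class of populations of size-$I$ networks that satisfy (2), Assumptions A and B, and $\|\mathrm E[\boldsymbol\Gamma]^{-1}\|\le C_0$, for fixed and sufficiently large $C_0$ and $C_1$.

**Theorem 4.** *(i) If the $F_{kx}$ are known, $I\to\infty$, and $N/I\to\infty$, then, uniformly over $\mathcal P_I$,*

$$\hat{\mathbf J}-\mathbf J=O_p\big(\sqrt{I/N}+\epsilon_I\big).$$

*The same rate is attainable when the $F_k$ are known and $c_{kx}=X_x'c$ with $c$ unknown, provided the vectors in (10) and the coordinates of $(X_x)_{x\le L}$ are jointly linearly independent on $\mathcal T$.*

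*(ii) There is a $\kappa>0$ such that, for all $N$ and all large $I$, every estimator $\tilde{\mathbf J}$ satisfies*

$$\sup_{\mathcal P_I}\mathrm P\Big(\|\tilde{\mathbf J}-\mathbf J\|\ge\kappa\min\{1,\sqrt{I/N}\}\Big)\ge\tfrac14 .$$

*This holds even if the network effect is common and agents play a pure Nash equilibrium.*

For $I\to\infty$, uniform consistency is therefore possible exactly when $N/I\to\infty$. The estimator is rate-optimal if, in addition, $N=O(I^{3/2}/\log^6I)$. I do not establish optimality for larger $N$.

## 4. Conclusion

When agents respond to realized choices, chance variation in their costs passes through the same equilibrium feedback as a policy would. I have shown how to extract that variation from contrasts within large networks, in a way that removes both network effects and anonymous equilibrium selection. Under the stated rank conditions, the resulting instruments identify social multipliers and the levels of interaction effects.

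The method has costs. It needs many more networks than agents per network. It also relies on conditionally independent costs and on the absence of network shocks specific to a trait, since small violations of either can affect moments at order $1/I$. Bounding the effect of such violations would be a useful next step for applications.

## Appendix

In the first three proofs, I condition on the state. It suffices to consider large $I$. Put $a=I^{-1/2}\log I$ and $b=I^{-3/4}\log^2I$, so that $a^2=O(b)$, $b=O(a)$, and $ab=\epsilon_I/I$.

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that $\mathrm P(\sup|\hat F-F|>s)\le2e^{-2ns^2}$ for a sample of size $n$. Hence, with probability $1-O(I^{-3})$,

$$\sup_v|\hat F_{kx}(v)-F_{kx}(v)|\le a\quad\text{for all }k,x. \tag{A.1}$$

When (A.1) and B(i) hold, $\bar\omega_{kx}=F_{kx}(g_k(\bar\omega))+O(a)$, and so

$$|\bar\omega-Q(\bar\omega)|=O(a). \tag{A.2}$$

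**Proof of Property 1.** Let $\sigma\in[0,1]^I$ be a mixed profile with type averages $\bar\sigma$. Under $\sigma$, the vector $\bar\omega_{-i}$ has mean $\bar\sigma+O(1/I)$ and variance $O(1/I)$. Agent $i$'s cutoff is therefore

$$\theta_i(\sigma):=\mathrm E_\sigma g_k(\bar\omega_{-i})=g_k(\bar\sigma)+O(1/I).$$

In equilibrium, an agent mixes only if $V_i=\theta_i(\sigma)$. The costs of the mixing agents of each type thus lie in an interval of length $O(1/I)$ inside a fixed compact set. Cover that set by $O(I)$ intervals of length $1/I$. The chance that a given one contains $q$ or more costs is at most $C^q/q!$. Taking $q=\lceil\log^2I\rceil$ shows that, with probability $1-O(I^{-3})$, only $O(\log^2I)$ agents mix in any equilibrium. Then $\theta_i(\sigma)=g_k(\bar\omega)+O(\log^2I/I)$ for every realization, which proves (i). Part (ii) follows from (A.2).

For (iii), let $\mathcal B\subset[0,1]^K$ be the closed ball around $m$ with a small fixed radius $r'\le r/2$. Define a correspondence on pairs $(\sigma,z)\in[0,1]^I\times\mathcal B$ as follows. Each agent best responds to the cutoff $\theta_i(\sigma)-g_k(\bar\sigma)+g_k(z)$, and $z$ is sent to the projection of $z+\mathbf M(\bar\sigma-z)$ onto $\mathcal B$. This correspondence has a closed graph and nonempty convex values, so Kakutani's theorem gives a fixed point.

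At that point, (A.1) implies $\bar\sigma=Q(z)+O(a)$. Hence

$$z+\mathbf M(\bar\sigma-z)=m+O(r'^2+a),$$

which lies inside $\mathcal B$. The projection is inactive, so $\bar\sigma=z$, and $\sigma$ is a Nash equilibrium with $|\bar\sigma-m|\le r/2$.

Now take a measurable selection from the Nash equilibria that minimize $|\bar\sigma-m|$. Apply it after a uniformly random relabeling of agents within types, and then undo the relabeling. This rule is anonymous. It satisfies B(i) and B(ii) by the preceding arguments. ∎

**Proof of Lemma 2.** *Part (i).* For any fixed $C_2$, with probability $1-O(I^{-3})$,

$$|\hat F_{kx}(v)-F_{kx}(v)-u_{kx}|\le b\quad\text{whenever }|v-t_k|\le C_2a. \tag{A.3}$$

To see this, note that the left side is the deviation of a mean of $I_{kx}$ indicators with success probability $q=O(a)$. By Bernstein's inequality, it exceeds $s=b/2$ with probability at most $2\exp\{-I_{kx}s^2/(2q+2s/3)\}\le2\exp(-C^{-1}\log^3I)$. A union bound over a grid of spacing $1/I$, together with monotonicity, gives (A.3).

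Let $\Omega$ be the event on which B(i), B(ii), (A.1), and (A.3) hold, and let $\tau=g(\bar\omega)$. On $\Omega$, (A.2) and (5) give $|\bar\omega-m|=O(a)$, so $|\tau-t|=O(a)$. This bound does not involve $C_2$. I can therefore choose $C_2$ so that the window in (A.3) contains the band of B(i) around $\tau_k$. By (A.3), that band contains a fraction $O(b)$ of each cell. Thus

$$d_{kx}:=\bar\omega_{kx}-F_{kx}(t_k)=u_{kx}+f_{kx}(\tau_k-t_k)+O(b).$$

Averaging over traits gives $\bar\omega-m=\bar u+\boldsymbol\beta(\tau-t)+O(b)$. Also, $\tau-t=\mathbf G(\bar\omega-m)+O(a^2)$. Solving yields $\bar\omega-m=\mathbf M\bar u+O(b)$ and $\tau-t=\delta+O(b)$.

*Part (ii).* Drop the subscript $k$ from cell quantities and from $t$, $\tau$, and $\delta$. Fix $x\ne1$. The mean of $s_i$ in cell $x$ is $\bar s_x=d_x-u_x$, so $\mathrm E\bar s_x=\mathrm Ed_x$. Let $\bar\lambda$ be the mean of $\lambda(V_j)$ in cell 1. By A(i), it has expectation one and variance $O(1/I)$. Averaging Lemma 1 over $i$ and $j$ gives

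$$\mathrm Ed_x+\mathrm E[\bar s_x(\bar\lambda-1)]=\mathrm E\Big[\frac1{I_{k1}}\sum_js_j\lambda(V_j)\Big]. \tag{A.4}$$

By Cauchy–Schwarz, the complement of $\Omega$ contributes $O(I^{-3/2})$ to each expectation below.

Consider the left side. On $\Omega$, $\bar s_x=f_x\delta+O(b)$. Among the shocks, only $u_1$ is correlated with $\bar\lambda$, and $\mathrm{Cov}(u_1,\bar\lambda)=(F_x-F_1)/I_{k1}$. The coefficient on $u_1$ in $\delta$ is $\Lambda_{kk}\pi_1$. Hence

$$\mathrm E[\bar s_x(\bar\lambda-1)]=f_x\Lambda_{kk}(F_x-F_1)/I_k+O(ab).$$

Now consider the right side. On $\Omega$, $s_j\ne0$ only if $|V_j-t|=O(a)$, which holds for a fraction $O(a)$ of the cell. Expanding $\lambda$ around $t$,

$$\frac1{I_{k1}}\sum_js_j\lambda(V_j)=\lambda(t)\bar s_1+\frac{\lambda'(t)}{I_{k1}}\sum_js_j(V_j-t)+O(a^3).$$

Replacing $\omega_j$ by $\mathbb 1\{V_j\le\tau\}$ in the last sum affects a fraction $O(b)$ of the terms, each of size $O(a)$. Integration by parts and (A.3) then give

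$$\frac1{I_{k1}}\sum_js_j(V_j-t)=\int_t^\tau[\hat F_1(\tau)-\hat F_1(v)]\,dv+O(ab)=\tfrac12f_1\delta^2+O(ab).$$

Substitute these expressions into (A.4). Using $\lambda'f_1=f_x(f_x'/f_x-f_1'/f_1)$ and dividing by $f_x$, I find that

$$\frac{\mathrm Ed_x}{f_x}+\frac{\Lambda_{kk}F_x}{I_k}-\frac{f_x'}{2f_x}\mathrm E\delta^2$$

differs by $O(ab)$ from the same expression at $x=1$. Define $\zeta_k$ as the value at $x=1$. This gives (6). ∎

**Proof of Theorem 1.** Keep the notation of the last proof. By truncation, $Z_k=O(I)$, so the complement of $\Omega$ contributes $O(I^{-2})$ to (8) and $O(I^{-1})$ to $\mathrm EZ_k^2$. On $\Omega$ the truncation is inactive, and

$$Y_x-t=\frac{d_x}{f_x}-\frac{f_x'd_x^2}{2f_x^3}+O(a^3)=\frac{u_x}{f_x}+\delta+O(b). \tag{A.5}$$

Since the weights sum to zero, $Y_x$ can be replaced by $Y_x-t$ in (7). The bound $\mathrm EZ_k^2=O(I)$ follows from (A.5).

The shocks are independent across cells, with $\mathrm Eu_x^2=f_x\eta_x/(\pi_xI_k)$. Lemma 2(i) therefore gives

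$$\mathrm Ed_x^2=\frac{f_x\eta_x}{\pi_xI_k}+\frac{2f_x^2\eta_x\Lambda_{kk}}{I_k}+f_x^2\mathrm E\delta^2+O(ab),\qquad \mathrm E\Big[(\bar\omega_\ell-m_\ell)\frac{u_x}{f_x}\Big]=\frac{M_{\ell k}\eta_x}{I_k}+O(ab). \tag{A.6}$$

Insert (6) and the first of these equations into (A.5). The terms in $\mathrm E\delta^2$ cancel. Because $\eta_x'=1-2F_x-\eta_xf_x'/f_x$, what remains is

$$\mathrm E[Y_x-t]=\zeta_k-\frac{f_x'\eta_x}{2\pi_xf_x^2I_k}+\frac{\Lambda_{kk}}{I_k}(F_x+\eta_x'-1)+O(ab). \tag{A.7}$$

Next, on $\Omega$, with $\varphi$ evaluated at $m$ and $w_x$ at $t$ on the right,

$$\varphi(\bar\omega)w_x(\hat t)=\varphi w_x+w_x\nabla\varphi'(\bar\omega-m)+\varphi w_x'\frac{\bar\omega_k-m_k}{\beta_k}+O(a^2).$$

Multiply by $I_k(Y_x-t)$, sum over $x$, and take expectations. Use (A.7) for the first term, and (A.5) and (A.6) for the next two. Since $\sum w_x=\sum w_x'=0$, the quantities $\zeta_k$, $\delta$, and the constant $-1$ drop out. Up to $O(\epsilon_I)$, the result is

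$$\varphi\sum_xw_x\Big[\Lambda_{kk}(F_x+\eta_x')-\frac{f_x'\eta_x}{2\pi_xf_x^2}\Big]+A\sum_\ell\partial_\ell\varphi\,M_{\ell k}+\varphi\frac{M_{kk}}{\beta_k}\sum_xw_x'\eta_x .$$

Now use $M_{kk}/\beta_k=\Lambda_{kk}+1/\beta_k$ and $A'=\sum_x(w_x\eta_x'+w_x'\eta_x)$. Subtracting $\mathrm E[\varphi(\bar\omega)\Psi_k(\hat t)]=\varphi\Psi_k(t)+O(a)$ gives (8). ∎

**Proof of Property 2.** For the logistic distribution, $\eta$ is constant, so the vectors in (10) are dependent. For the Gaussian, it suffices to show that $\eta=\Phi(1-\Phi)/\phi$ is a strictly concave function of $\Phi$, since three points on a strictly concave curve are not collinear. Put $e=2\Phi-1$. From $\eta'=v\eta-e$,

$$\Big(\frac{\eta'}{\phi}\Big)'=\frac{1+2v^2}{\phi^2}\,q,\qquad q=\Phi(1-\Phi)-\frac{2\phi^2+2v\phi e}{1+2v^2},\qquad q'=\frac{\phi\,[8v\phi-(3-2v^2)e]}{(1+2v^2)^2}.$$

For $v\ge\sqrt{3/2}$, the bracket is clearly positive. For $0<v<\sqrt{3/2}$, the bounds $e\le2\phi(0)v$ and $\phi\ge\phi(0)(1-v^2/2)$ show that it is at least $2\phi(0)v$. So $q$ is strictly increasing on $(0,\infty)$. It is also even and tends to zero at infinity. Hence $q<0$ everywhere, and the slope $d\eta/d\Phi=\eta'/\phi$ is strictly decreasing. ∎

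**Proof of Theorem 2.** By Lemma 2(i), $F_k^{-1}(\bar\omega_{kx})-F_k^{-1}(\bar\omega_{k1})\to c_{kx}$ in probability, which identifies the $F_{kx}$. Consider a second population with the same data distribution, marked by tildes. When comparing the two, enlarge the truncation interval to cover both. Since $\hat t-t\to0$ in probability, they have the same limit law of $(t,\pi)$. In each population, $m$ and the matrices in (4) are continuous functions of $(t,\pi)$ on the support of this law, by the bound on $\mathbf M$.

*Part (i).* Use weights (9) with functions $\chi_k$ compactly supported in $\mathcal R_k$, and let $\mathbf X=\operatorname{diag}(\chi_k(t_k))$. Apply Theorem 1 to $\bar\omega_\ell$ and to $\hat t_\ell$, whose derivative in $\bar\omega_\ell$ is $1/\beta_\ell$. Since $\boldsymbol\beta^{-1}\boldsymbol\Gamma=\mathrm{Id}+\mathbf J\boldsymbol\Gamma$,

$$\mathrm E[\bar\omega Z'\mid S]=\boldsymbol\Gamma\mathbf X+O(\epsilon_I),\qquad \mathrm E[\hat tZ'\mid S]=(\mathrm{Id}+\mathbf J\boldsymbol\Gamma)\mathbf X+O(\epsilon_I). \tag{A.8}$$

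Average over states and let $I\to\infty$. Then let each $\chi_k$ increase to the indicator of $\mathcal R_k$. Dominated convergence gives $\mathrm E_\infty\tilde{\boldsymbol\Gamma}=\mathrm E_\infty\boldsymbol\Gamma$ and $\tilde{\mathbf J}\mathrm E_\infty\tilde{\boldsymbol\Gamma}=\mathbf J\mathrm E_\infty\boldsymbol\Gamma$. Hence $\tilde{\mathbf J}=\mathbf J$. When $\mathbf X=\mathrm{Id}$, (A.8) gives (11) directly.

*Part (ii).* For each type, use the weights of the logit example, so that $A=0$ and $B=1$. Theorem 1 gives

$$\mathrm E[\varphi(\bar\omega,\pi)Z_k\mid I]\to\mathrm E_\infty[\varphi(m,\pi)\Lambda_{kk}]$$

for every smooth $\varphi$. As $\Lambda_{kk}$ is a function of $(m,\pi)$, it follows that $\tilde\Lambda_{kk}=\Lambda_{kk}$, and so $\tilde M_{kk}=M_{kk}$, almost surely.

Next, $t_k-t_1=h_k-h_1+\sum_\ell(J_{k\ell}-J_{1\ell})m_\ell$ in both populations. The variance condition then implies $\tilde{\mathbf J}=\mathbf J+\mathbf 1\xi'$ for some vector $\xi$. This is Volpe's differencing step, and it is trivial if $K=1$. Therefore

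$$\tilde{\mathbf M}-\mathbf M=\mathbf M\boldsymbol\beta(\tilde{\mathbf J}-\mathbf J)\tilde{\mathbf M}=(\boldsymbol\Gamma\mathbf 1)(\xi'\tilde{\mathbf M}).$$

The diagonal of this matrix vanishes almost surely. On the event that $\boldsymbol\Gamma\mathbf 1$ has no zero entry, which is automatic if $K=1$, this forces $\xi'\tilde{\mathbf M}=0$. Since $\tilde{\mathbf M}$ is invertible, $\xi=0$. ∎

**Proof of Property 3.** Type 1 responds to no one and type 2 responds only to type 1, so the equilibrium is almost surely unique. Given $\alpha_1$, the probability of a profile of type-1 choices is

$$W\exp(\alpha_1I_1\bar\omega_1)/D(\alpha_1),\qquad D(\alpha_1)=\prod_x(1+e^{\alpha_1+c_{1x}})^{I_{1x}},$$

where $W$ depends only on the profile.

Draw $\mu_1$ and $\mu_2$ independently and uniformly from $\{0,2\}$. Given $\mu$, let $(\alpha_1,\alpha_2)$ have density proportional to $D(\alpha_1)$ times the Gaussian density with mean $\mu$, variances $1/I_1$, and covariance $-j/I_1$. The marginal law of $\alpha_1$, and thus of type-1 choices, does not depend on $j$.

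Conditional on $\mu$ and those choices, $D$ cancels and the Gaussian is exponentially tilted. So

$$\alpha_1\sim\mathcal N(\mu_1+\bar\omega_1,1/I_1),\qquad \alpha_2\sim\mathcal N(\mu_2-j\bar\omega_1,1/I_1).$$

The type-2 cutoff $\alpha_2+j\bar\omega_1$ is then $\mathcal N(\mu_2,1/I_1)$ for every $j$. Hence the law of all choices does not depend on $j$. The display also gives the tail bound. In the limit, $t_1\in[\mu_1,\mu_1+1]$ and $t_2=\mu_2$ are independent and nondegenerate, so $\mathrm{Var}_\infty(m)$ is nonsingular. ∎

**Proof of Theorem 3.** Let a second population, marked by tildes, generate the same data. Apply the increasing diffeomorphism $F_{k1}^{-1}\circ\tilde F_{k1}$ to its type-$k$ costs and to $\tilde g_k$. This change of units preserves choices, $\tilde Q$, $\tilde{\mathbf M}$, and the integrals in A(i). It also preserves Assumptions A and B, with new constants. I may thus assume $\tilde F_{k1}=F_{k1}$, and use one truncation interval for both populations.

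In both, $F_{k1}^{-1}(\bar\omega_{k1})$ consistently estimates the type-$k$ cutoff, so the limit laws of that cutoff agree. The limit law of $(\bar\omega_{kx})_x$ is supported on each of the curves $(F_{kx}(v))_x$ and $(\tilde F_{kx}(v))_x$. These curves have the same strictly increasing first coordinate. Hence $\tilde F_{kx}=F_{kx}$ on $\mathcal O_k$ for all $x$.

For (i), take a smooth $\chi$ with compact support in $\mathcal O_k\cap\mathcal R_k$. Choose weights that sum to zero, vanish outside that support, and satisfy $A=\chi$ and $B=-\chi'$.

The statistic $Z_k$ can be computed from either $F$ or $\tilde F$. Both versions vanish unless $\bar\omega_k\in\bar F_k(\operatorname{supp}\chi)$. In that case, on the event $\Omega$ of the second population and for large $I$, all estimated type-$k$ cutoffs lie in $\mathcal O_k$, where the distributions agree. The two versions thus differ with probability $O(I^{-3})$, and both are $O(I)$. Applying Theorem 1 to each population gives

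$$\mathrm E_\infty[\chi(t_k)M_{\ell k}]=\lim\mathrm E[\bar\omega_\ell Z_k\mid I]=\lim\mathrm E[\chi(\tilde t_k)\tilde M_{\ell k}\mid I].$$

Let $\chi$ increase to the indicator of $\mathcal O_k\cap\mathcal R_k$. This set has limit probability one and the multipliers are bounded, so $\lim\mathrm E[\tilde M_{\ell k}\mid I]=\mathrm E_\infty[M_{\ell k}]$.

For (ii), take $\chi$ compactly supported in $\mathcal O_k$, and set $w_2=-w_1=\chi\beta_k/(F_{k2}-F_{k1})$, with all other weights zero. Then $A=0$ and $B=\chi\beta_k$. With $\varphi=1$, Theorem 1 gives $\mathrm E[Z_k\mid S]=\chi(t_k)(M_{kk}-1)+O(\epsilon_I)$. The rest of the argument is the same. ∎

**Proof of Theorem 4.** *Part (i).* By (A.8), the two sample means in $\hat{\mathbf J}$ have expectations $\mathrm{Id}+\mathbf J\,\mathrm E\boldsymbol\Gamma+O(\epsilon_I)$ and $\mathrm E\boldsymbol\Gamma+O(\epsilon_I)$. Their variances are $O(I/N)$ by Theorem 1. Chebyshev's inequality and the bound on $\mathrm E[\boldsymbol\Gamma]^{-1}$ give the rate.

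If $c$ is unknown, hold out one network and regress $F_1^{-1}(\bar\omega_{1x})$ on $(1,X_x')$. The slope $\check c$ satisfies $\check c-c=O_p(I^{-1/2})$. Compute $\hat{\mathbf J}$ from the other networks with $\check c$ in place of $c$, adding the constraint $\sum_xw_xX_x=0$ to (9). The minimum-norm weights are smooth in $\check c$ near $c$.

Condition on $\check c$. On $\Omega$, replacing $c$ by $\check c$ changes $Y_{kx}$ by $-X_x'(\check c-c)$, and the added constraint removes this change exactly. The weights, viewed as functions of the true $\hat t_k$, still sum to zero. They, the correction $\Psi_k$, and the outcome $\hat t$ change by $O(|\check c-c|)$ in $C^2$ norm on the relevant range. By Theorem 1, the expectations change by $O(|\check c-c|+\epsilon_I)$, and the variance bound is unaffected.

*Part (ii).* Fix admissible cell sizes and a density $\gamma$ supported in the interior of $\mathcal T$, with $\sqrt\gamma$ Lipschitz. For a small $j>0$, let $d=j/I$. Consider the population with

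$$\alpha_k=\alpha\sim\gamma,\qquad J_{k\ell}=-d\,(I_\ell-\mathbb 1\{k=\ell\}).$$

Each other adopter lowers an agent's payoff by $d$, and $\|\mathbf J\|$ is of exact order $j$.

Order all costs as $V_{(1)}<\dots<V_{(I)}$. Let the $s$ lowest-cost agents adopt, where $s$ is the number of ranks $q$ with $V_{(q)}+d(q-1)\le\alpha$. This is an anonymous pure Nash equilibrium. For small $j$, the map $Q$ is a contraction, so by Property 1 the population belongs to $\mathcal P_I$.

A set $\mathcal A$ of size $s$ is the set of adopters exactly when it has the $s$ lowest costs and

$$\max_{\mathcal A}V_i+d(s-1)\le\alpha<\min_{\mathcal A^c}V_i+ds .$$

Write $F_i$ and $f_i$ for agent $i$'s cost distribution and density. Define

$$P_v(\mathcal A)=\prod_{i\in\mathcal A}F_i(v)\prod_{i\notin\mathcal A}(1-F_i(v)),\qquad R_v(\mathcal A)=\sum_{i\in\mathcal A}\frac{f_i(v)}{F_i(v)}.$$

On the event that $\mathcal A$ has the lowest costs, $\max_{\mathcal A}V_i$ has subdensity $P_v(\mathcal A)R_v(\mathcal A)$. Splitting the interval for $\alpha$ at $\max_{\mathcal A}V_i+ds$ gives the exact formula

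$$\mathrm P(\mathcal A)=\int P_v(\mathcal A)H_v(\mathcal A)\,dv,\qquad H_v(\mathcal A)=\gamma(v+ds)+d\,R_v(\mathcal A)\,\bar\gamma(v+ds),$$

where $\bar\gamma(y)$ is the average of $\gamma$ over $[y-d,y]$.

Let $\mathrm E_v$ and $\mathrm{Var}_v$ refer to $P_v$, and define $\gamma_0(v)=\mathrm E_vH_v$. This is a probability density, supported in $\mathcal T$ for small $j$. The second population has $\mathbf J=0$ and $\alpha\sim\gamma_0$. It also belongs to $\mathcal P_I$, and it gives $\mathrm P_0(\mathcal A)=\int P_v(\mathcal A)\gamma_0(v)\,dv$. Hellinger distance does not increase under marginalization, so

$$\sum_{\mathcal A}\Big(\sqrt{\mathrm P(\mathcal A)}-\sqrt{\mathrm P_0(\mathcal A)}\Big)^2\le\int_{\mathcal T}\mathrm E_v\big(\sqrt{H_v}-\sqrt{\mathrm E_vH_v}\big)^2dv\le2\int_{\mathcal T}\mathrm{Var}_v\big(\sqrt{H_v}\big)\,dv .$$

On $\mathcal T$, $dR_v$ is bounded, and $|\sqrt{\bar\gamma}-\sqrt\gamma|=O(d)$. By the triangle inequality in $\mathbb R^2$,

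$$\sqrt{H_v}=\sqrt{\gamma(v+ds)}\,\sqrt{1+dR_v}+O(d).$$

Adding an agent to $\mathcal A$ changes $s$ by one and $R_v$ by $O(1)$, so it changes $\sqrt{H_v}$ by $O(d)$. Under $P_v$, the $I$ memberships are independent. By the Efron–Stein inequality, a function of $I$ independent variables that moves by at most $\Delta$ when one of them changes has variance at most $I\Delta^2/2$ (Boucheron, Lugosi, and Massart, 2013). Hence $\mathrm{Var}_v(\sqrt{H_v})=O(Id^2)=O(j^2/I)$.

Squared Hellinger distance is subadditive over independent networks, so for the full sample it is $O(Nj^2/I)$. Take $j$ to be a sufficiently small multiple of $\min\{1,\sqrt{I/N}\}$. The total variation distance, which is at most the Hellinger distance, is then at most $1/2$. Any test between the two populations therefore errs with probability at least $1/4$ under one of them. Applying this to the test that picks the interaction matrix closer to $\tilde{\mathbf J}$ proves the claim. ∎

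## References

Boucheron, S., G. Lugosi, and P. Massart (2013): *Concentration Inequalities*, Oxford University Press.

Brock, W., and S. Durlauf (2001): "Discrete Choice with Social Interactions," *Review of Economic Studies*, 68, 235–260.

Brock, W., and S. Durlauf (2007): "Identification of Binary Choice Models with Social Interactions," *Journal of Econometrics*, 140, 52–75.

Chamberlain, G. (2010): "Binary Response Models for Panel Data: Identification and Information," *Econometrica*, 78, 159–168.

Davezies, L., X. D'Haultfœuille, and D. Fougère (2009): "Identification of Peer Effects Using Group Size Variation," *Econometrics Journal*, 12, 397–413.

Gabaix, X., and R. Koijen (2024): "Granular Instrumental Variables," *Journal of Political Economy*, 132, 2274–2303.

Glaeser, E., B. Sacerdote, and J. Scheinkman (1996): "Crime and Social Interactions," *Quarterly Journal of Economics*, 111, 507–548.

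Graham, B. (2008): "Identifying Social Interactions through Conditional Variance Restrictions," *Econometrica*, 76, 643–660.

Hahn, J., and W. Newey (2004): "Jackknife and Analytical Bias Reduction for Nonlinear Panel Models," *Econometrica*, 72, 1295–1319.

Krauth, B. (2006): "Simulation-Based Estimation of Peer Effects," *Journal of Econometrics*, 133, 243–271.

Lee, L.-F. (2007): "Identification and Estimation of Econometric Models with Group Interactions, Contextual Factors and Fixed Effects," *Journal of Econometrics*, 140, 333–374.

Lin, Z., Z. Shi, and Y. Zheng (2026): "Social Interactions Models with Latent Structures," arXiv:2602.06435.

Manski, C. (1993): "Identification of Endogenous Social Effects: The Reflection Problem," *Review of Economic Studies*, 60, 531–542.

Massart, P. (1990): "The Tight Constant in the Dvoretzky–Kiefer–Wolfowitz Inequality," *Annals of Probability*, 18, 1269–1283.

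Menzel, K. (2016): "Inference for Games with Many Players," *Review of Economic Studies*, 83, 306–337.

Soetevent, A., and P. Kooreman (2007): "A Discrete-Choice Model with Social Interactions: With an Application to High School Teen Behavior," *Journal of Applied Econometrics*, 22, 599–624.

Volpe, O. (2026): "Discrete Choice with Generalized Social Interactions," arXiv:2610.27324.
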